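# Dose–Response Curve Estimation: A Total Positivity Approach

Claude

*Autonomous unpublished manuscript*

**Summary.** A parametric model estimates an effective dose at the root-$n$ rate and extrapolates beyond the tested doses, provided that the model is right. Smooth or monotone nonparametric estimates converge more slowly and do not extrapolate. We study an intermediate assumption, that the tolerance density is totally positive. The resulting class is infinite dimensional, has no tuning constants, and contains the probit, logit, Weibull, and gamma multihit models. We prove that a curve in this class that meets a probit curve at four doses equals it everywhere, and we give a quantitative version of this fact. Consequently, when the true curve is probit and the limiting design has at least four doses, maximum likelihood over the whole class is root-$n$ consistent for every effective dose, inside or outside the tested range. If the number of doses is fixed, confidence intervals valid over the whole class then have length of order $n^{-1/2}$. For every curve in the class and every design, the mean squared error at the design points is $O(n^{-1}\log^2 n)$. For analytic members, such as the logit and Weibull curves, equally spaced doses give estimates and intervals of accuracy $n^{-1/2+\delta}$, for every $\delta>0$, at interior effective doses. Mixing with the probit fit preserves these two estimation rates and gives full efficiency under the probit model.

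**Key words:** Effective dose; Extrapolation; Honest confidence interval; Pólya frequency function; Probit model; Shape constraint.

## 1. Introduction

In a quantal dose–response experiment, subject $i$ receives a fixed dose $x_i$ and gives a binary response $Y_i$, for $i=1,\ldots,n$. The responses are independent with $\Pr(Y_i=1)=p(x_i)$. The curve $p$ is the distribution function of a latent tolerance, and the main targets are its quantiles, the effective doses $\mathrm{ED}_\alpha=\inf\{x:p(x)\ge\alpha\}$, $0<\alpha<1$. Studies often use only a few dose levels, and in toxicology the $\mathrm{ED}_\alpha$ of interest may lie below all of them.

Parametric methods specify $p$ up to a few parameters. The probit and logit models are the most common, and Prentice (1976) and Aranda-Ordaz (1981) added shape parameters. Nonparametric methods assume smoothness (Müller and Schmitt, 1988; Dette, Neumeyer, and Pilz, 2005) or a sigmoid shape (Schmoyer, 1984; Feng et al., 2022). Nottingham and Birch (2000) and Yuan and Yin (2011) combined the two approaches by weighted averaging. In the latter work the weight reflects the fit of a probit model on the tested doses, while an $\mathrm{ED}_\alpha$ outside their range is taken entirely from that model.

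This raises a basic question: what does a good probit fit at the tested doses establish about the rest of the curve? Under monotonicity or finite smoothness, it establishes little. Finitely many doses do not identify the curve between or beyond them. Even with dense doses, parametric accuracy at one curve costs a logarithmic factor in the maximal pointwise risk (Brown and Low, 1996). Moreover, intervals that are valid over a smoothness class cannot shorten when the model happens to hold (Low, 1997).

We show that the answer changes if the tolerance density is totally positive, a qualitative property shared by the standard models. Within this class, four doses determine a probit curve, and the lack of fit at four doses bounds the error of the probit model at all doses. The likelihood near a probit curve behaves as if there were only two extra parameters, one of them nonnegative. Away from the probit model, the whole class can still be estimated in mean square at the parametric rate up to a factor $\log^2 n$.

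Totally positive densities were characterized by Schoenberg (1951); see also Karlin (1968). To our knowledge, neither the four-dose theorem nor these estimation rates have appeared before. The closest statistical results concern other classes. Squared-logarithmic entropy bounds are known for normal mixtures with bounded scales (Ghosal and van der Vaart, 2001) and for completely monotone functions (Gao, Li, and Wellner, 2010). Valid intervals for a convex function shorten at linear functions, within the design range (Cai, Low, and Xia, 2013). In probability, crossings of gamma convolutions were studied by Diaconis and Perlman (1990) and Yu (2017). Our local expansion is related to the optimal fourth moment theorem of Nourdin and Peccati (2015).

Section 2 introduces the class and the four-dose theorem. Section 3 develops estimation, confidence intervals, and mixing with the probit fit. Section 4 gives an illustration, and Section 5 discusses limitations. Proofs are in the Appendices.

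## 2. Totally Positive Dose–Response Curves

### 2.1 *The Class of Curves*

A density $f$ is totally positive, or a Pólya frequency function, if $\det\{f(u_i-v_j)\}\ge0$ for all increasing sequences $u_1,\ldots,u_r$ and $v_1,\ldots,v_r$ and all $r$. The case $r=2$ is log-concavity. Schoenberg (1951) proved that these are exactly the densities of the variables

$$X=\mu+\gamma^{1/2}Z+\sum_{j\ge1}a_j(W_j-1),\qquad \gamma\ge0,\quad 0<\gamma+\sum_j a_j^2<\infty. \tag{1}$$

Here $Z$ is standard normal, the $W_j$ are standard exponential, all are independent, and the $a_j$ are real. We take (1) as the definition and write $\mathcal T$ for the class of distribution functions of such variables. The scale of $x$, usually log dose, is fixed in advance.

The class is closed under changes of location and scale and under adding independent components. The probit model has all $a_j=0$. If $G_s$ is a gamma variable with shape $s$, then $\log G_s$ has the form (1) with $a_j=-1/(s+j-1)$. On the log-dose scale, $\mathcal T$ therefore contains the Weibull and gamma multihit models. Taking $\log G_s-\log G_t$ gives the logit model, Prentice's family, and the asymmetric family of Aranda-Ordaz. All of these curves are real analytic. The class also contains nonsmooth curves, such as the exponential and Laplace distribution functions.

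Throughout, $\Phi$ and $\phi$ denote the standard normal distribution function and density, and $\|\cdot\|_\infty$ is the supremum over the whole real line.

### 2.2 *Four Doses Determine a Probit Curve*

THEOREM 1: *If $p\in\mathcal T$ agrees with a probit curve $\Phi\{(x-\mu)/\sigma\}$, $\sigma>0$, at four distinct doses, then it agrees with that curve at every dose.*

The proof is in Appendix A. No closeness between the two curves is assumed, and $p$ may have infinitely many free coefficients. For inference we need a quantitative version.

THEOREM 2: *For any $R,\eta>0$ there is a constant $C=C(R,\eta)$ with the following property. Let $p_0(x)=\Phi\{(x-\mu)/\sigma\}$. Let $d_1<\cdots<d_4$ be doses whose standardized values $(d_j-\mu)/\sigma$ lie in $[-R,R]$ and are at least $\eta$ apart. Then*

$$\|p-p_0\|_\infty\le C\max_{1\le j\le4}|p(d_j)-p_0(d_j)|\qquad\text{for all }p\in\mathcal T .$$

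The proof is in Appendix B. The inequality is deterministic, so $p_0$ may be a fitted curve. Within $\mathcal T$, the error of a probit extrapolation is thus bounded by a multiple of an estimable lack of fit. The underlying reason is that the fourth cumulant of (1), $6\sum a_j^4$, is a sum of nonnegative terms and controls all higher cumulants.

Three doses are not enough in general, because a logit curve can match $\Phi$ at $-d$, $0$, and $d$. The conclusion also does not extend to the logit model.

PROPOSITION 1: *Let $p$ be a logit curve. For any finite set of doses that does not contain its $\mathrm{ED}_\alpha$, some $q\in\mathcal T$ agrees with $p$ at all these doses and has a different $\mathrm{ED}_\alpha$.*

## 3. Estimation and Inference

### 3.1 *Global Rate of Convergence*

Let $\ell(q)$ be the Bernoulli log-likelihood of a curve $q$. Our nonparametric estimator is any $\tilde p\in\mathcal T$ with

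$$\ell(\tilde p)\ge\sup_{q\in\mathcal T}\ell(q)-1/n .$$

The tolerance $1/n$ only ensures existence. There is no bandwidth or penalty, and no bound on location or scale. To allow for heterogeneous populations, let $\mathcal T^{(M)}$ be the class of mixtures of at most $M$ members of $\mathcal T$. Define $\tilde p^{(M)}$ in the same way over $\mathcal T^{(M)}$, so that $\tilde p^{(1)}=\tilde p$.

THEOREM 3: *There is an absolute constant $C$ such that, for all $n\ge2$, all doses $x_1,\ldots,x_n$, all $M\ge1$, and all $p\in\mathcal T^{(M)}$,*

$$\mathrm E\,\frac1n\sum_{i=1}^n\{\tilde p^{(M)}(x_i)-p(x_i)\}^2\le \frac{CM\log^2n}{n}.$$

*For $x_i=i/n$, the minimax value of this risk over $\mathcal T$, multiplied by $n$, tends to infinity.*

The upper bound is proved in Appendix C and the last assertion in Appendix F. For comparison, the minimax rate over all monotone curves is $n^{-2/3}$.

When $x_i=i/n$, monotonicity shows that the integrated squared error over $[0,1]$ is at most three times the average above plus $6/n$. The same rate therefore holds for the mean integrated squared error used by Yuan and Yin (2011).

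### 3.2 *Estimation Under the Probit Model*

At a probit curve the logarithmic factor disappears. We use the following condition, which covers both a fixed set of dose levels and increasingly dense designs.

(D) The doses lie in a fixed bounded interval, and their empirical distribution converges weakly to a distribution $\nu$ with at least four support points.

Write $z=(x-\mu)/\sigma$, $z_\alpha=\Phi^{-1}(\alpha)$, and $\omega=\phi^2/\{\Phi(1-\Phi)\}$. Let $P_0,\ldots,P_3$ be the polynomials in $z$ of degrees $0,\ldots,3$, with positive leading coefficients, that are orthonormal for the measure $\omega(z)\,\nu(dx)$. For independent standard normal variables $\xi_0,\ldots,\xi_3$, put

$$G(z)=\xi_0P_0(z)+\xi_1P_1(z)+\xi_2P_2(z)+\max(\xi_3,0)P_3(z).$$

THEOREM 4: *Suppose that (D) holds and $p(x)=\Phi\{(x-\mu)/\sigma\}$. Then $n^{1/2}(\tilde p-p)$ converges in distribution to $-\phi(z)G(z)$ in the supremum norm on the real line. For every $\alpha\in(0,1)$, whether or not $\mathrm{ED}_\alpha$ is in the tested range,*

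$$n^{1/2}\{\tilde p^{-1}(\alpha)-\mathrm{ED}_\alpha\}\ \to\ \sigma G(z_\alpha)\quad\text{in distribution}.$$

*Twice the log-likelihood ratio for the probit model against $\mathcal T$ converges in distribution to the mixture $\tfrac12\chi_1^2+\tfrac12\chi_2^2$.*

The proof is in Appendix D. The probit maximum likelihood estimator has the same limit with only the first two terms of $G$. Allowing infinitely many extra coefficients thus costs one skewness term and one nonnegative kurtosis term. The limit is a cubic in $z_\alpha$, so its size grows only as $\{\log(1/\alpha)\}^{3/2}$ for small $\alpha$.

### 3.3 *Confidence Intervals*

Suppose that there are $k$ distinct doses. A *block* is the set of all subjects treated at a run of consecutive dose levels. Following the multiscale approach of Dümbgen (2003), for $0<\beta<1$ define

$$\mathcal C=\Big\{q\in\mathcal T:\ \Big|\sum_{i\in B}\{Y_i-q(x_i)\}\Big|\le\Big[\tfrac12|B|\log\{k(k+1)/\beta\}\Big]^{1/2}\ \text{for every block }B\Big\}.$$

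Let $I_\alpha$ be the smallest interval containing $q^{-1}(\alpha)$ for all $q\in\mathcal C$. An empty $\mathcal C$ rejects the assumption $p\in\mathcal T$ at level $\beta$.

THEOREM 5:

*(a) For every design, every $n$, and every $p\in\mathcal T$, the probability that $\mathrm{ED}_\alpha\in I_\alpha$ for all $\alpha\in(0,1)$ is at least $1-\beta$.*

*(b) If (D) holds and $p$ is a probit curve, then for each $\alpha\in(0,1)$ the length of $I_\alpha$ is $O_p\{(n^{-1}\log k)^{1/2}\}$. In particular, it is $O_p(n^{-1/2})$ when $k$ is fixed.*

*(c) Suppose that $x_i=i/n$, that $p\in\mathcal T$ is real analytic on the real line, and that $0<\mathrm{ED}_\alpha<1$. Then, for every $\delta>0$, both the length of $I_\alpha$ and $|\tilde p^{-1}(\alpha)-\mathrm{ED}_\alpha|$ are $O_p(n^{-1/2+\delta})$.*

The proof is in Appendix E. The intervals do not use the constant in Theorem 2, and they do not need to know which of the models in Section 2.1 holds.

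### 3.4 *Parametric and Nonparametric Mixing*

Let $p(x,\hat{\boldsymbol\theta})$ be the probit maximum likelihood fit. We use the mixture form of Yuan and Yin (2011) with a different weight:

$$p_{\hat\pi}(x)=\hat\pi\,p(x,\hat{\boldsymbol\theta})+(1-\hat\pi)\tilde p(x),\qquad 
\hat\pi=\min\Big\{1,\ \frac{n^{-1/2}\log n}{\|p(\cdot,\hat{\boldsymbol\theta})-\tilde p\|_\infty}\Big\}.$$

We set $\hat\pi=0$ if the fit does not exist or is not increasing. The mixture is a distribution function, so it needs no isotonic correction.

COROLLARY 1: *The estimator $p_{\hat\pi}$ satisfies the upper bound of Theorem 3 with $M=1$ and attains the estimation rate in Theorem 5(c), under the conditions of those results. If (D) holds and $p$ is a probit curve, then $\Pr(\hat\pi=1)\to1$, so every $\mathrm{ED}_\alpha$ is estimated with the efficient parametric limit distribution.*

Indeed, $\|p_{\hat\pi}-\tilde p\|_\infty\le n^{-1/2}\log n$ for all data, which gives the first statement. Under the probit model, both components are within $O_p(n^{-1/2})$ of $p$ by Theorem 4, which gives the second.

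## 4. Illustration

Yuan and Yin (2011) considered equal allocation to the five doses $0$, $0.1$, $0.25$, $0.5$, and $1$. Under their curve $\Phi\{(x-0.5)/0.5\}$, the $\mathrm{ED}_{0.1}$ lies below the lowest dose. With 20 subjects per dose, their nonparametric methods failed to estimate it in 54% to 68% of the simulations.

By Theorem 4, $\tilde p$ estimates this dose at the root-$n$ rate. The root mean square of its limit distribution, relative to that of the probit fit, is

$$\Big(1+\frac{P_2^2+P_3^2/2}{P_0^2+P_1^2}\Big)^{1/2},$$

evaluated at $z_\alpha$. Orthogonalizing over the five doses gives about $3.2$, $1.4$, and $1.7$ for $\alpha=0.1$, $0.3$, and $0.5$, respectively. These factors are the asymptotic price of replacing the probit assumption by total positivity in this design.

## 5. Conclusions

Total positivity is weak enough to include the standard quantal models and strong enough to give nearly parametric rates. Under this assumption, a good probit fit at four doses supports extrapolation, and intervals valid over the whole class reflect that support.

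The assumption is substantive. It excludes background response, polynomial tails, and multimodal tolerances, although Theorem 3 covers finite mixtures. Proposition 1 shows that identification from finitely many doses does not hold at every member of the class. We have not determined the exact logarithmic factor in Theorem 3 or an explicit constant in Theorem 2. Computing $\tilde p$ and $I_\alpha$ is a nonconvex problem, and algorithms and finite-sample comparisons remain to be developed.

## Appendix A: Proof of Theorem 1

Say that a function *oscillates* if it takes the signs $+,-,+,-$ at some four increasing points. A pointwise limit of functions that do not oscillate does not oscillate. Let $g_a$ be the density of $aW$, where $W$ is standard exponential.

We first recall Schoenberg's variation-diminishing property in the form that we need. If $h$ is bounded, has finitely many discontinuities, and does not oscillate, then $f*h$ does not oscillate for any density $f$ of the form (1).

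To verify this, let $a>0$. Then $ae^{x/a}(g_a*h)(x)=\int_{-\infty}^xe^{y/a}h(y)\,dy$. If $g_a*h$ oscillates at $u_1<\cdots<u_4$, the integrals over $(-\infty,u_1),(u_1,u_2),(u_2,u_3),(u_3,u_4)$ have signs $+,-,+,-$, so $h$ oscillates. For $a<0$, use integrals over $(x,\infty)$ instead. Finally, every variable (1) is a weak limit of shifted finite sums of exponentials, by truncation and the central limit theorem. This gives the general case.

LEMMA 1: *Let $f$ be the density of (1) with $\gamma>0$, and let $\lambda>0$ and $c$ be real. Let $\rho=0$. Alternatively, if $a_1>0$, let $\rho$ be any function with finitely many discontinuities and $|\rho(y)|\le\lambda e^{-y/a_1}1(y>0)$. Then*

$$u(x)=f'(x)+(\lambda x+c)f(x)+(f*\rho)(x)$$

*does not oscillate.*

*Proof.* Truncating the sum in (1) changes $f$ and $f'$ by uniformly small amounts, because all the characteristic functions are dominated by $e^{-\gamma t^2/2}$. We may therefore assume that the sum is finite, with nonzero coefficients.

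Differentiating the characteristic function gives a standard identity for infinitely divisible laws (see Steutel and van Harn, 2004):

$$xf(x)=\Big(\mu-\sum_ja_j\Big)f(x)-\gamma f'(x)+(f*\kappa)(x),\qquad\kappa=\sum_ja_jg_{a_j}.$$

Hence $u=b_1f'+b_0f+f*(\lambda\kappa+\rho)$ for some constants $b_0,b_1$. The function $\lambda\kappa+\rho$ is nonpositive on $(-\infty,0)$ and nonnegative on $(0,\infty)$.

Define $h_\epsilon$ to equal $\lambda\kappa+\rho$ outside $[-\epsilon,\epsilon]$, to equal $b_0/(2\epsilon)+b_1/\epsilon^2$ on $[-\epsilon,0)$, and to equal $b_0/(2\epsilon)-b_1/\epsilon^2$ on $[0,\epsilon]$. This function is successively nonpositive, constant, constant, and nonnegative, so it does not oscillate. Neither does $f*h_\epsilon$, which converges pointwise to $u$ as $\epsilon\to0$. ∎

*Step 1: for $F\in\mathcal T$ and any probit curve $F_0$, the difference $F_0-F$ does not oscillate.* By adding a small normal component and passing to the limit, we may assume that $\gamma>0$. Let $f$ and $f_0$ be the densities, and let $m$ and $s^2$ be the mean and variance of $F_0$.

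Suppose that $F-F_0$ takes the signs $-,+,-,+$. Since it vanishes at $\pm\infty$, the function $f/f_0-1$ takes the signs $-,+,-,+,-$ at five increasing points. Its derivative is $\{f'+(x-m)f/s^2\}/f_0$, which must then oscillate. This contradicts Lemma 1.

*Step 2: agreement on an interval.* After an affine change of scale, suppose that $F=\Phi$ at $d_1<\cdots<d_4$. On $[d_1,d_4]$, put $h(x)=\Phi^{-1}\{F(x)\}-x$. For $0<\epsilon<1$ and any $t$, the curve $\Phi\{x+\epsilon(t-x)\}$ is probit. By Step 1, $h(x)-\epsilon(t-x)$ cannot take the signs $-,+,-,+$.

If $h(y)>0$ for some $y\in(d_2,d_3)$, take $t\in(d_3,d_4)$ and $\epsilon$ small. The forbidden signs then occur at $d_1,y,d_3,d_4$. If $h(y)<0$, take $t\in(d_1,d_2)$, and they occur at $d_1,d_2,y,d_4$. Hence $F=\Phi$ on $J=(d_2,d_3)$.

*Step 3: agreement everywhere.* Suppose that some $a_j$ is nonzero. By reflection and relabeling, we may take $a_1>0$. Choose $t_1<\cdots<t_4$ in $J$ and $0<\epsilon<t_1-d_2$.

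The four functions $y\mapsto\phi(t_i-y)$ are linearly independent on $(0,\epsilon)$. Some linear combination $\rho$ of them, set to zero outside $(0,\epsilon)$, therefore makes $\phi*\rho$ take the signs $+,-,+,-$ at $t_1,\ldots,t_4$. Rescale $\rho$ so that $|\rho(y)|\le e^{-y/a_1}$.

Let $f_s$ be the density of $X+sZ'$, with $Z'$ an independent standard normal variable. As $s\to0$, we have $f_s\to\phi$ and $f_s'\to\phi'$ uniformly on compact subsets of $J$. Since $\phi'+x\phi=0$, the function $f_s'+xf_s+f_s*\rho$ converges to $\phi*\rho$ at each $t_i$. It thus oscillates for small $s$, contradicting Lemma 1.

All $a_j$ therefore vanish. So $F$ is a probit curve that agrees with $\Phi$ on $J$, and $F=\Phi$. ∎

## Appendix B: Proof of Theorem 2

For $F\in\mathcal T$, let $\mu_F$ and $\sigma_F$ be the mean and standard deviation. In Appendices B to E, $\gamma$, $a_j$, and the characteristic function $\chi$ refer to the standardized variable, and $|a_1|\ge|a_2|\ge\cdots$. Thus $\gamma+\sum a_j^2=1$ and $a_j^2\le1/j$. Let $\mathcal T_0$ be the class of standardized members. The letter $C$ denotes constants that may change from line to line.

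With $\psi(u)=u^2/2-iu-\log(1-iu)$, we have

$$\log\chi(t)=-\frac{t^2}2+\sum_j\psi(a_jt),\qquad
\Big|\psi(u)-\sum_{r=3}^K\frac{(iu)^r}{r}\Big|\le|u|^{K+1}\quad(K\ge2). \tag{2}$$

The inequality holds for all real $u$ and follows from $\psi'(u)=-iu^2/(1-iu)$.

Also, $|\chi(t)|=e^{-\gamma t^2/2}\prod_j(1+a_j^2t^2)^{-1/2}$, so that

$$|\chi(t)|\le(1+a_K^2t^2)^{-K/2}. \tag{3}$$

If $v=\gamma+\sum_{j>J}a_j^2>0$ and $a_{J+1}^2\le v/N$, then concavity of the logarithm gives

$$|\chi(t)|\le(1+vt^2/N)^{-N/2}. \tag{4}$$

LEMMA 2: *Let $F_m\in\mathcal T$. Suppose that $u_m\to u$, $v_m\to v>u$, $F_m(u_m)\to\alpha_1$, and $F_m(v_m)\to\alpha_2$, where $0<\alpha_1<\alpha_2<1$. Then, along a subsequence, $F_m$ converges uniformly to some $F\in\mathcal T$. Along it, the mean, the standard deviation, and each $a_j$ converge to those of $F$.*

*Proof.* Choose a subsequence along which each $a_j$ converges. Since $|\psi(a_jt)|\le|t|^3j^{-3/2}$, dominated convergence in (2) shows that the standardized laws converge to the member $F^0$ of $\mathcal T_0$ with the limiting coefficients. The convergence is uniform because $F^0$ is continuous.

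At the standardized versions of $u_m$ and $v_m$, the values of $F^0$ tend to $\alpha_1$ and $\alpha_2$. Along a further subsequence, these standardized points therefore have distinct finite limits. Hence $\sigma_{F_m}$ has a finite positive limit and $\mu_{F_m}$ converges. ∎

Put $S_r=\sum_ja_j^r$, and define

$$Q_F(x)=\mu_F+(\sigma_F-1)x+\frac{S_3}{3}(x^2-1)+\frac{S_4}{4}(x^3-3x),$$

$$|Q_F|=|\mu_F|+|\sigma_F-1|+|S_3|+S_4 .$$

LEMMA 3: *Over $F\in\mathcal T$, we have $\|F-\Phi\|_\infty\to0$ if and only if $|Q_F|\to0$. In that case the two quantities have the same order, and*

$$\|F-\Phi+\phi Q_F\|_\infty\le C|Q_F|^{5/4}. \tag{5}$$

*Proof.* If $F\to\Phi$, Lemma 2 gives $\mu_F\to0$, $\sigma_F\to1$, and $a_1\to0$, because $\Phi$ has zero fourth cumulant. Since $|S_3|\le|a_1|$ and $S_4\le a_1^2$, we get $|Q_F|\to0$.

Conversely, let $|Q_F|$ be small, and first take $F\in\mathcal T_0$. Put $w(t)=\sum_j\psi(a_jt)$. By (2),

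$$|w(t)-S_3(it)^3/3-S_4(it)^4/4|\le S_4^{5/4}|t|^5 .$$

Since $a_1^4\le S_4$ is small, (4) applies with $J=0$ and $N=20$. The inequality $|e^w-1-w|\le|w|^2\max(1,|e^w|)$ then gives

$$|\chi(t)-e^{-t^2/2}\{1+w(t)\}|\le|w(t)|^2(1+t^2/20)^{-10}.$$

Hence the integral of

$$|t|^{-1}\,\big|\chi(t)-e^{-t^2/2}\{1+S_3(it)^3/3+S_4(it)^4/4\}\big|$$

is at most $C\{(|S_3|+S_4)^2+S_4^{5/4}\}$. Fourier inversion gives (5) for $F\in\mathcal T_0$. A Taylor expansion in $(\mu_F,\sigma_F)$, which is uniform in $x$, gives the general case. Finally, $\|\phi Q\|_\infty$ is a norm on the cubics, so it has the same order as $|Q|$. ∎

To prove Theorem 2, take $p_0=\Phi$. If the theorem fails, there are $F_m\in\mathcal T$ and admissible doses $d_{mj}$ such that

$$\Delta_m:=\|F_m-\Phi\|_\infty>m\,e_m,\qquad e_m:=\max_j|F_m(d_{mj})-\Phi(d_{mj})| .$$

Then $e_m\to0$. Along a subsequence the doses converge to four distinct points, and by Lemma 2, $F_m$ converges uniformly to a member of $\mathcal T$ that agrees with $\Phi$ at those points. By Theorem 1 the limit is $\Phi$, so $\Delta_m\to0$.

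The values of a cubic at four $\eta$-separated points of $[-R,R]$ bound its coefficients. Lemma 3 therefore gives

$$\Delta_m\le C|Q_{F_m}|\le C\max_j|\phi(d_{mj})Q_{F_m}(d_{mj})|\le C(e_m+\Delta_m^{5/4}).$$

This contradicts $\Delta_m>me_m$ for large $m$. ∎

## Appendix C: Proof of the Upper Bound in Theorem 3

LEMMA 4: *For $0<\epsilon\le1/2$, the class $\mathcal T_0$ can be divided into at most $\exp\{C\log^2(1/\epsilon)\}$ sets of diameter at most $C\epsilon$ in $\|\cdot\|_\infty$.*

*Proof.* Let $K$ be the smallest integer with $(17/16)^{-K/2}\le\epsilon^4$. Thus $K\le C\log(1/\epsilon)$. For $F\in\mathcal T_0$, let $b$ be the smallest number in $\{\epsilon,2\epsilon,4\epsilon,\ldots\}$ with $b\ge|a_K|$, and put

$$m_r=b^{2-r}\sum_{j>K}a_j^r\in[-1,1],\qquad r=3,\ldots,K .$$

Record $b$, together with $a_1,\ldots,a_K$ and $m_3,\ldots,m_K$ rounded down to a grid of mesh $\epsilon^4/K$. There are at most $\exp\{C\log^2(1/\epsilon)\}$ records. Consider two members with the same record and characteristic functions $\chi_1$ and $\chi_2$.

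For $|t|\le1/(2b)$, formula (2) gives, for each member,

$$\log\chi(t)=-\frac{t^2}2+\sum_{j\le K}\psi(a_jt)+\sum_{r=3}^K\frac{i^rt^2(bt)^{r-2}m_r}{r}+R(t),\qquad|R(t)|\le2^{1-K}t^2 .$$

Since $|\psi'(u)|\le u^2$, the two logarithms differ by at most $C\epsilon^4(|t|^3+t^2)\le C\epsilon^2|t|$. Both have nonpositive real part, so the same bound holds for $|\chi_1-\chi_2|$.

If $1/(2b)<|t|\le1/(2\epsilon)$, then $b>\epsilon$, and so $|a_K|>b/2$ for both members. By (3), both characteristic functions are at most $\epsilon^4$ in modulus.

Densities in $\mathcal T_0$ are uniformly bounded. If $a_1^2\ge1/20$, this follows from the factor $g_{a_1}$, and otherwise it follows from (4). Esseen's inequality (Feller, 1971, Section XVI.3) states that

$$\|F_1-F_2\|_\infty\le\frac1\pi\int_{-T}^T\frac{|\chi_1(t)-\chi_2(t)|}{|t|}\,dt+\frac{24\|F_2'\|_\infty}{\pi T}.$$

With $T=1/(2\epsilon)$, the right side is at most $C\epsilon$. ∎

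We next include location and scale. Choose a representative $F$ of each set in Lemma 4, and points $u_l$ with $F(u_l)=l\epsilon$ for $1\le l<1/\epsilon$. The signs of $x_i-\mu-\sigma u_l$ determine every $F\{(x_i-\mu)/\sigma\}$ to within $\epsilon$. These signs are determined by at most $n/\epsilon$ lines in the $(\mu,\sigma)$ plane, so they form at most $C(n/\epsilon)^2$ patterns.

We may assume $M\le n$, since otherwise the theorem is trivial. Take $\epsilon$ to be a small multiple of $n^{-2}$, and round the mixing weights to a grid of mesh $\epsilon/M$. This divides $\mathcal T^{(M)}$ into

$$N\le\exp(CM\log^2n) \tag{6}$$

cells, such that two curves in the same cell differ by at most $n^{-2}$ at every design point.

The rest is a standard likelihood argument (Wong and Shen, 1995). Write $q_i(y)$ for the Bernoulli mass function with mean $q(x_i)$, and put

$$H(q)=\sum_i\Big[1-\sum_{y=0}^1\{p_i(y)q_i(y)\}^{1/2}\Big].$$

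Then $\sum_i\{q(x_i)-p(x_i)\}^2\le2H(q)$.

Fix $t>0$. In each cell that meets $\{H\ge t\}$, choose one $q^*$ with $H(q^*)\ge t$. Every $q$ in that cell satisfies

$$e^{\ell(q)-\ell(p)}\le\Lambda:=\prod_i\frac{q_i^*(Y_i)+n^{-2}}{p_i(Y_i)},\qquad\text{and}\qquad\mathrm E\Lambda^{1/2}\le e^{-H(q^*)+2}.$$

Because $\ell(\tilde p^{(M)})\ge\ell(p)-1$, Markov's inequality and a union bound give $\Pr\{H(\tilde p^{(M)})\ge t\}\le Ne^{3-t}$. Hence $\mathrm EH(\tilde p^{(M)})\le\log N+4$. ∎

## Appendix D: Proof of Theorem 4

By affine invariance, take $p=\Phi$. Under (D), there are four fixed, disjoint, compact intervals that each contain at least $cn$ subjects for large $n$, with $c>0$. By Theorem 3, each interval contains a dose at which $|\tilde p-\Phi|=O_p(n^{-1/2}\log n)$. Theorem 2 then shows that, with probability tending to one, $\tilde p$ belongs to

$$\mathcal N_n=\{q\in\mathcal T:\|q-\Phi\|_\infty\le n^{-1/2}\log^2n\}.$$

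For $q\in\mathcal N_n$, write $n^{1/2}Q_q=\sum_{r=0}^3b_rP_r$ and $b=(b_0,\ldots,b_3)$. We have $b_3\ge0$ because $S_4\ge0$. By Lemma 3, for large $n$,

$$q-\Phi=-n^{-1/2}\phi\sum_rb_rP_r+R_q,\qquad|b|\le C\log^2n,\qquad\|R_q\|_\infty\le n^{-3/5}. \tag{7}$$

Put $U_i=\{Y_i-\Phi(x_i)\}/[\Phi(x_i)\{1-\Phi(x_i)\}]$. These variables are independent, centered, and uniformly bounded, and

$$\ell(q)-\ell(\Phi)=\sum_i\log[1+U_i\{q(x_i)-\Phi(x_i)\}].$$

Expand the logarithm to second order. The third-order remainder is $O(n^{-1/2}\log^6n)$, and $R_q$ contributes $O(n^{-1/10}\log^2n)$ to the quadratic term.

For the linear term, use (6) and a grid of mesh $n^{-2}$ for $b$. Every vector $\{R_q(x_i)\}_i$ is then within $Cn^{-2}$, in each coordinate, of one of $\exp(C\log^2n)$ such vectors. Hoeffding's inequality and a union bound give

$$\sup_{q\in\mathcal N_n}\Big|\sum_iU_iR_q(x_i)\Big|=O_p(n^{-1/10}\log n).$$

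Therefore, uniformly on $\mathcal N_n$,

$$\ell(q)-\ell(\Phi)=b^{\mathsf T}\xi_n-\tfrac12|b|^2\{1+o_p(1)\}+o_p(1), \tag{8}$$

where the vector $\xi_n$, with components $\xi_{nr}=-n^{-1/2}\sum_iU_i\phi(x_i)P_r(x_i)$, converges in distribution to a standard normal vector.

Every $b$ with $b_3\ge0$ is a limit of vectors attained in $\mathcal N_n$. To see this, let $t=n^{-1/2}$, and fix $c_0,c_1,c_2$ and $c_3>0$. Take mean $tc_0$ and standard deviation $1+tc_1$. Take

$$\lfloor(4c_3t^{-3/5}\pm3c_2t^{-1/5})/2\rfloor$$

standardized coefficients equal to $\pm t^{2/5}$, respectively. Their squares sum to $O(t^{1/5})$, and the remaining variance is assigned to the normal component. Then

$$Q_q/t\to c_0+c_1x+c_2(x^2-1)+c_3(x^3-3x).$$

The case $c_3=0$ follows by a diagonal argument.

We now argue as in Chernoff (1954). By (8), the vector $\tilde b$ of $\tilde p$ is $O_p(1)$. It maximizes $b^{\mathsf T}\xi_n-|b|^2/2$ over $\{b_3\ge0\}$ up to $o_p(1)$. Strong concavity gives

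$$\tilde b=\big(\xi_{n0},\ \xi_{n1},\ \xi_{n2},\ \max(\xi_{n3},0)\big)+o_p(1).$$

Together with (7), this proves the uniform limit. Inverting at $z_\alpha$ proves the limit for the effective dose.

Probit curves have $b_2=b_3=0$. Twice the log-likelihood ratio is thus $\xi_{n2}^2+\max(\xi_{n3},0)^2+o_p(1)$, which has the stated limit. ∎

## Appendix E: Proof of Theorem 5

(a) There are $k(k+1)/2$ blocks. By Hoeffding's inequality, $p$ violates the constraint for a given block with probability at most $2\beta/\{k(k+1)\}$. Hence $\Pr(p\in\mathcal C)\ge1-\beta$.

(b) Use the four intervals from Appendix D as blocks. Uniformly over $q\in\mathcal C$, the average of $q-p$ over each block is $O_p\{(n^{-1}\log k)^{1/2}\}$. By continuity, $q-p$ equals this average at some point of the interval. Theorem 2 gives the same order for $\sup_{q\in\mathcal C}\|q-p\|_\infty$. The claim follows because $p'(\mathrm{ED}_\alpha)>0$.

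(c) Let $\mathcal D_n$ be the set of $q\in\mathcal T$ such that

$$\Big|\sum_{i\in B}\{q(x_i)-p(x_i)\}\Big|\le|B|^{1/2}\log^2n\quad\text{for all blocks }B .$$

With probability tending to one, $\mathcal D_n$ contains $\mathcal C$, by Hoeffding's inequality. It also contains $\tilde p$ with probability tending to one, by Theorem 3 and the Cauchy–Schwarz inequality. Since $p'$ is log-concave and analytic, it is positive everywhere.

We claim that, for each $r$, the $r$th derivatives of the members of $\mathcal D_n$ exist and are uniformly bounded for large $n$. If not, take a sequence $q_n\in\mathcal D_n$ that violates the claim. Monotonicity and the block constraints give $q_n\to p$ on $(0,1)$. By Lemma 2, a subsequence converges to some $F\in\mathcal T$ that equals $p$ on $(0,1)$. There are three cases.

1. Suppose that $F$ has $\gamma=0$ and finitely many nonzero $a_j$. By partial fractions, $F$ is then a finite sum of terms $cx^me^{\lambda x}$, with real $\lambda$, on each side of one point. By analyticity, $p$ equals such a sum on the whole line. This is impossible, because such a sum is constant or unbounded.
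2. Suppose that $F$ has infinitely many nonzero $a_j$. Then (3), with $K=r+2$, bounds the characteristic functions along the subsequence by $(1+ct^2)^{-(r+2)/2}$ for some $c>0$ and all large $n$.
3. Suppose that $F$ has $\gamma>0$ and exactly $J<\infty$ nonzero $a_j$. Along the subsequence, $a_{J+1}\to0$, and the quantity $v$ in (4) tends to the value of $\gamma$ for $F$. So (4), with $N=r+2$, gives the same bound.

In the last two cases the standard deviations have a positive limit, so Fourier inversion bounds the $r$th derivatives. This contradiction proves the claim.

Now let $q\in\mathcal D_n$, $x\in[0,1]$, and $h=n^{-1/(2r+1)}$. Choose $r$ subintervals of $[0,1]$ of length $h$, separated by gaps of length $h$ and lying within $2rh$ of $x$. Each contains a point where $|q-p|\le C(nh)^{-1/2}\log^2n$. Lagrange interpolation at these points gives

$$|q(x)-p(x)|\le C\{(nh)^{-1/2}\log^2n+h^r\}\le Cn^{-r/(2r+1)}\log^2n .$$

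Taking $r$ large and using $p'(\mathrm{ED}_\alpha)>0$ completes the proof. ∎

## Appendix F: Proofs of Proposition 1 and the Last Assertion of Theorem 3

The standard logistic law, with density $f$, is that of $\sum_j(W_j-W_j')/j$, where all the variables are independent and standard exponential. Varying the coefficients of finitely many $W_j$ gives a smooth family in $\mathcal T$. The derivative of the distribution function with respect to the coefficient of $W_j$ is $-f*g_{1/j}$.

Let $d_1,\ldots,d_k$ be the doses, and let $d_0=\mathrm{ED}_\alpha$. Suppose that $\sum_{i=0}^kc_i(f*g_{1/j})(d_i)=0$ for all $j\ge1$, and put $h(y)=\sum_ic_if(d_i-y)$. Then $\int_0^\infty h(y)e^{-jy}\,dy=0$ for all $j\ge1$. By the Weierstrass approximation theorem, $h=0$ on $(0,\infty)$. By analyticity, $h=0$ everywhere. The Fourier transform of $f$ has no zeros, so all $c_i=0$.

The derivative vectors at $d_0,\ldots,d_k$ therefore span $\mathbb R^{k+1}$. By the inverse function theorem, we can change the value of the curve at $d_0$ while holding its values at $d_1,\ldots,d_k$ fixed. This changes $\mathrm{ED}_\alpha$ and proves Proposition 1.

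For any $m$, the functions $f*g_{1/j}$, $j\le m$, are analytic and have linearly independent Fourier transforms. They are thus linearly independent on $[0,1]$ and define a regular $m$-parameter submodel of $\mathcal T$.

Let $A$ be their Gram matrix on $[0,1]$, and let $c_0$ be the minimum of $p(1-p)$ on $[0,1]$ for the standard logistic curve $p$. The information matrix $\mathcal I$ of the submodel satisfies $\mathcal I\le A/c_0$. By the local asymptotic minimax theorem (van der Vaart, 1998, Chapter 8), the lower limit of $n$ times the minimax risk is at least $\mathrm{tr}(A\mathcal I^{-1})\ge c_0m$. Since $m$ is arbitrary, the assertion follows. ∎
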